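# Nested Inequalities Among Increments of Divergence Measures Under Binary Polar Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taneja arranged eleven symmetric divergence measures in a chain and proved 59 nested inequalities among their 55 differences. We ask what happens to this system when independent pairs of positive finite distributions undergo a polar transform. For every invertible binary matrix, we prove that the total of each difference cannot decrease, and that the increments obey all 59 inequalities with the same constants. This follows from a general criterion: the total of a symmetric measure cannot decrease if its second derivative, divided by that of the Jensen–Shannon divergence, is nondecreasing away from the diagonal. The criterion also extends the known polarization inequalities for the Bhattacharyya parameter, the maximal correlation, Gallager's function and the varentropy from Arıkan's matrix to all invertible binary matrices. Finally, we determine the nonlinear bijections for which it remains valid.

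## 1. Introduction

Let $\Gamma_n$ be the set of probability vectors with $n\ge2$ positive entries. For $P,Q\in\Gamma_n$ we use the following measures, where the sums run over corresponding entries $p,q$.

**• Logarithmic measures**

$$I=\frac12\sum\Big(p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\Big),\qquad J=\sum(p-q)\ln\frac pq,\qquad T=\sum\frac{p+q}2\ln\frac{p+q}{2\sqrt{pq}}.$$

**• Non-logarithmic measures**

$$\Delta=\sum\frac{(p-q)^2}{p+q},\qquad h=\frac12\sum(\sqrt p-\sqrt q)^2,\qquad \Psi=\sum\frac{(p-q)^2(p+q)}{pq},$$

$$K_0=\sum\frac{(p-q)^2}{\sqrt{pq}},\qquad F=\frac12\sum\frac{(p^2-q^2)^2}{(pq)^{3/2}}.$$

**• Mean measures**

$$M_3=1-\sum\frac{\sqrt p+\sqrt q}2\sqrt{\frac{p+q}2},\qquad M_1=\tfrac12h-M_3,\qquad M_2=h-M_3.$$

Taneja [11] ordered them as

$$\tfrac14\Delta\le I\le4M_1\le\tfrac43M_2\le h\le4M_3\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F.\tag{1}$$

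### 1.1 The Pyramid

When $A$ comes after $B$ in (1), let $D_{AB}$ be the difference of the corresponding terms. For example, $D_{Jh}=\frac18J-h$. These 55 differences form the *pyramid* of [11]. To the eleven terms of (1), in order, attach the numbers

$$c=-2,\ 0,\ \tfrac14,\ \tfrac34,\ 1,\ \tfrac74,\ 2,\ 4,\ 4,\ 10,\ 16.$$

The proof of [11, Theorem 2.1] has 59 parts. Each states an inequality of the form

$$\frac{D_{AB}}{c_A-c_B}\le\frac{D_{A'B'}}{c_{A'}-c_{B'}}.\tag{2}$$

We call these the *nested inequalities*. They are all listed in Section 3.

Most parts of that proof show that a ratio of second derivatives is monotone on each side of the diagonal, and then use only the maximum of the ratio. We shall see that monotonicity of this kind has a consequence of its own.

### 1.2 Polar Transforms

Take $\ell$ *input pairs* $(P_i,Q_i)\in\Gamma_{n_i}\times\Gamma_{n_i}$ and an invertible $\ell\times\ell$ matrix $G$ over $\mathbb F_2$. Let $U$ be uniform on $\mathbb F_2^\ell$ and put $X=UG$. Given $X$, draw $Y_1,\dots,Y_\ell$ independently, with $Y_i\sim P_i$ if $X_i=0$ and $Y_i\sim Q_i$ if $X_i=1$.

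Write $U^{j-1}=(U_1,\dots,U_{j-1})$. The $j$-th *output pair* $(P_j',Q_j')$ consists of the laws of $(Y,U^{j-1})$ given $U_j=0$ and given $U_j=1$. The *increment* of a measure $C$ is

$$\partial C=\sum_{j=1}^\ell C(P_j'\Vert Q_j')-\sum_{i=1}^\ell C(P_i\Vert Q_i).$$

Arıkan [2] introduced this transform with $X=(U_1+U_2,\,U_2)$, which we call *Arıkan's matrix*. Korada, Şaşoğlu and Urbanke [7] studied general $G$. They showed that $G$ polarizes symmetric channels exactly when no permutation of its columns is upper triangular.

The quantity $I(P\Vert Q)$ is the mutual information between a fair bit and its observation. The chain rule therefore gives

$$\partial I=0.\tag{3}$$

So one term of (1) is conserved. **Do the other ten move away from it in order, and do the increments of the differences satisfy the nested inequalities?** We prove that they do, for every $G$.

### 1.3 Earlier Results

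Several individual quantities have been treated for Arıkan's matrix, and hence for its iterates.

- The total Bhattacharyya parameter does not increase (Arıkan [2]).
- The total of Gallager's function $E_0(\rho)$, $\rho\ge0$, does not decrease (Alsan and Telatar [1]).
- The total varentropy does not increase (Arıkan [3]).
- The total squared maximal correlation does not increase (Goela and Raginsky [4]).

The closest general result is also in [4]. For Arıkan's matrix, it reduces the sign of an increment to a functional inequality, which must then be checked for each measure. Jayram and Arıkan [6] related inequalities used in polar coding to the measures $h$ and $I$.

Theorem 2.1 below gives a one-variable sufficient condition that covers every invertible binary matrix and unequal, asymmetric inputs. All four results above follow from it. We do not know of earlier proofs of them for general $G$.

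## 2. A Monotone Ratio Criterion

By a *symmetric measure* we mean an expression

$$C(P\Vert Q)=\sum\frac{p+q}2\,\varphi\Big(\frac{p-q}{p+q}\Big),\tag{4}$$

where $\varphi\in C^2(-1,1)$ is even and $\varphi(0)=0$. Convexity is not required. Its *index* is

$$g_C(z)=(1-z^2)\varphi''(z),\qquad 0\le z<1.$$

We have $g_I=1$. In Csiszár's notation $C=\sum qf_C(p/q)$, the index is the ratio $f_C''/f_I''$ evaluated at $(1+z)/(1-z)$. We call $C$ **admissible** if $g_C$ is nondecreasing.

The *bias* of a bit $\xi$ is $\mathbb E(-1)^\xi$. Put

$$Z_i=\mathbb E[(-1)^{X_i}\mid Y_i],\qquad Z_j'=\mathbb E[(-1)^{U_j}\mid Y,U^{j-1}].$$

Then $C(P_i\Vert Q_i)=\mathbb E\varphi(Z_i)$ and $C(P_j'\Vert Q_j')=\mathbb E\varphi(Z_j')$.

For $0\le t<1$, define $\varphi_t(z)=0$ if $|z|\le t$, and otherwise

$$\varphi_t(z)=\int_t^{|z|}\frac{|z|-s}{1-s^2}\,ds=\frac{1+|z|}2\ln\frac{1+|z|}{1+t}+\frac{1-|z|}2\ln\frac{1-|z|}{1-t}.$$

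Thus $\varphi_t(z)$ is the Kullback–Leibler divergence of a bit of bias $z$ from the bit whose bias is $z$ clipped to $[-t,t]$. Let $C_t$ be given by (4) with $\varphi_t$ in place of $\varphi$. In particular, $C_0=I$.

**Lemma 2.1.** *Every admissible $C$ satisfies*

$$C=g_C(0)\,I+\int_0^1C_t\,dg_C(t).\tag{5}$$

*Proof.* Taylor's formula gives

$$\varphi(z)=\int_0^{|z|}\frac{|z|-s}{1-s^2}\,g_C(s)\,ds.$$

Insert $g_C(s)=g_C(0)+\int_0^sdg_C(t)$ and exchange the integrals. ∎

**Lemma 2.2.** *Let $0\le t<1$ and $S\subseteq\{1,\dots,\ell\}$. Let $r$ be a strictly positive law on $\{0,1\}^\ell$ such that*

$$r(X_E=x_E)\le\Big(\frac{1+t}2\Big)^{|E|}\quad\text{for all }E\subseteq S\text{ and }x_E\in\{0,1\}^E.\tag{6}$$

*Then every product law $\pi$ with biases $z_i\in(-1,1)$ satisfies*

$$\mathrm{KL}(\pi\Vert r)\ge\sum_{i\in S}\varphi_t(z_i).$$

*Proof.* Only the coordinates in $L=\{i\in S:|z_i|>t\}$ contribute to the right side. Replace $\pi$ and $r$ by their marginals on $L$, which does not increase the left side. Relabel the values of these bits so that $z_i>t$ for all $i\in L$.

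Let $\sigma$ be the product law on $\{0,1\}^L$ with all biases equal to $t$. Then $\mathrm{KL}(\pi\Vert\sigma)=\sum_{i\in L}\varphi_t(z_i)$. Each factor of $\pi$ can be written as

$$\pi_i=\theta_i\delta_0+(1-\theta_i)\sigma_i,\qquad \theta_i=\frac{z_i-t}{1-t}\in(0,1).$$

Multiplying out gives $\pi=\sum_{E\subseteq L}\omega_E\,\sigma(\,\cdot\mid X_E=0)$ for a probability vector $(\omega_E)$. By (6),

$$\mathbb E_\pi\frac r\sigma=\sum_E\omega_E\,\frac{r(X_E=0)}{\sigma(X_E=0)}\le1.$$

Jensen's inequality now gives $\mathrm{KL}(\pi\Vert r)-\mathrm{KL}(\pi\Vert\sigma)=-\mathbb E_\pi\ln(r/\sigma)\ge0$. ∎

Hypotheses like (6), and the device of averaging over subsets, come from the generalized Chernoff bounds of [9] and [5]. The law $r$ constructed in the next proof is a variant of a Santha–Vazirani source [10].

Regard each $X_i$ as a linear form in $U$. The *last index* of a nonzero linear form is the largest $j$ such that $U_j$ occurs in it. For $S\subseteq\{1,\dots,\ell\}$, let $S'$ be the set of last indices of the nonzero forms in the span of $\{X_i:i\in S\}$. Gaussian elimination gives $|S'|=|S|$.

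**Theorem 2.1.** *Let $G$ be any invertible binary matrix and let $C$ be admissible. The following hold for all input pairs.*

*(i) $\partial C\ge0$.*

*(ii) If $g_C(0)\ge0$, then for every $S$,*

$$\sum_{j\in S'}C(P_j'\Vert Q_j')\ge\sum_{i\in S}C(P_i\Vert Q_i).\tag{7}$$

*In particular, the vector of output values weakly majorizes the vector of input values.*

*(iii) If $g_C$ is strictly increasing and $P_i\ne Q_i$ for all $i$, then $\partial C=0$ exactly when some permutation of the columns of $G$ is upper triangular.*

*Proof.*

**1. Inequality (7) for $C_t$.** Fix a value $y$ of $Y$ and let $\pi$ be the conditional law given $Y=y$. In the coordinates $X$, it is a product law with biases $Z_i$. In the coordinates $U$, it is described by the successive conditional biases $Z_j'$.

Define a law $r$ through its successive conditional biases in the coordinates $U$. For $j\in S'$ use $Z_j'$ clipped to $[-t,t]$, and for $j\notin S'$ use $Z_j'$ itself. The chain rule gives

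$$\mathrm{KL}(\pi\Vert r)=\sum_{j\in S'}\mathbb E[\varphi_t(Z_j')\mid Y=y].\tag{8}$$

Let $E\subseteq S$. The span of $\{X_i:i\in E\}$ has a basis of $|E|$ forms with distinct last indices, all in $S'$. The event $X_E=x_E$ says that, for each of these indices $j$, the bit $U_j$ equals a prescribed function of $U^{j-1}$. Under $r$, each such requirement has conditional probability at most $(1+t)/2$, whatever the value of $U^{j-1}$. Hence (6) holds.

The divergence $\mathrm{KL}(\pi\Vert r)$ is the same in both coordinate systems. By Lemma 2.2, the quantity (8) is therefore at least $\sum_{i\in S}\varphi_t(Z_i)$. Averaging over $y$ proves (7) for $C_t$, $0\le t<1$.

**2. Statements (i) and (ii).** Statement (ii) follows from step 1 and (5). Taking $S=\{1,\dots,\ell\}$ in step 1 gives $\partial C_t\ge0$. By (3) and (5), whatever the sign of $g_C(0)$,

$$\partial C=\int_0^1\partial C_t\,dg_C(t)\ge0.\tag{9}$$

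**3. Statement (iii).** Suppose $G$ is upper triangular after reordering the inputs. Then $U^{j-1}$ and $X^{j-1}$ determine each other, and $U_j+X_j$ is a function of them. The $X_i$ are independent given $Y$, so $Z_j'=\pm Z_j$ and $\partial C=0$.

Otherwise, let $E_j$ be the set of $i$ for which $X_i$ has last index $j$. Some $E_{j_0}$ is empty. For each $j$, the vector $U^{j-1}$ is independent of $U_j$. Given $U^{j-1}$, the variables $Y_i$, $i\in E_j$, are independent observations of $U_j$ through the pairs $(P_i,Q_i)$, some possibly swapped. Since $J$ is symmetric and additive on products, data processing gives

$$J(P_j'\Vert Q_j')\ge\sum_{i\in E_j}J(P_i\Vert Q_i).$$

The bit $U_{j_0}$ is a sum of some of the $X_i$. Its bias given $Y$ is the product of the corresponding $Z_i$, which is not identically zero. Thus $J(P_{j_0}'\Vert Q_{j_0}')>0$, and so $\partial J>0$.

The measure $J$ is admissible, with index $8/(1-z^2)$. By (9), the continuous nonnegative function $t\mapsto\partial C_t$ is positive on some interval. Applying (9) to $C$ gives $\partial C>0$. ∎

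There is also a necessary condition.

**Lemma 2.3.** *Suppose a symmetric measure $C$ has $\partial C\ge0$ for Arıkan's matrix and all inputs. Then $g_C(x)\ge g_C(0)$ for $0\le x<1$.*

*Proof.* Take binary symmetric inputs with $|Z_1|=x$ and $|Z_2|=y$. Bayes' rule gives, as in [4],

$$\partial C=\varphi(xy)+\sum_\pm\frac{1\pm xy}2\,\varphi\Big(\frac{x\pm y}{1\pm xy}\Big)-\varphi(x)-\varphi(y).$$

The two-point law in the sum has mean $x$ and variance $y^2(1-x^2)^2/(1-x^2y^2)$. Hence, as $y\to0$,

$$\partial C=\tfrac12y^2(1-x^2)\big(g_C(x)-g_C(0)\big)+o(y^2).\qquad∎$$

## 3. Nested Inequalities Among Increments

**Theorem 3.1.** *For every invertible binary matrix $G$ and all input pairs,*

$$\tfrac14\partial\Delta\le\partial I=0\le4\partial M_1\le\tfrac43\partial M_2\le\partial h\le4\partial M_3\le\tfrac18\partial J\le\partial T\le\tfrac18\partial K_0\le\tfrac1{16}\partial\Psi\le\tfrac1{16}\partial F.\tag{10}$$

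*If $P_i\ne Q_i$ for all $i$ and no column permutation of $G$ is upper triangular, all ten inequalities are strict.*

*Moreover, each of the 59 nested inequalities (2) holds for the increments:*

$$\frac{\partial D_{AB}}{c_A-c_B}\le\frac{\partial D_{A'B'}}{c_{A'}-c_{B'}}.\tag{11}$$

*None of these 59 constants can be improved, even for Arıkan's matrix alone.*

*Proof.* Use the increasing variable $u=(1-z^2)^{-1/2}\in[1,\infty)$. In this proof, primes on $g$ and $m$ denote derivatives in $u$. Put

$$m=(2u-1)\sqrt{\frac{u+1}{2u}},\qquad m'=\frac{4u^2+2u+1}{(2u)^{3/2}(u+1)^{1/2}},\qquad b=-m''=\frac{3(2u+1)}{(2u)^{5/2}(u+1)^{3/2}}.$$

Direct differentiation gives the following table, whose last column defines $a,k,v,w$.

| Measure | $\varphi$ | $g$ | $g''$ |
|---|---|---|---|
| $\frac14\Delta$ | $z^2/2$ | $u^{-2}$ | $a=6u^{-4}$ |
| $I$ | $\varphi_0$ | $1$ | $0$ |
| $4M_1$ | $2\varphi_h-\varphi_{4M_3}$ | $2u-m$ | $b$ |
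| $\frac43M_2$ | $(4\varphi_h-\varphi_{4M_3})/3$ | $(4u-m)/3$ | $b/3$ |
| $h$ | $1-1/u$ | $u$ | $0$ |
| $4M_3$ | $4-2\sqrt{1+z}-2\sqrt{1-z}$ | $m$ | $-b$ |
| $\frac18J$ | $\frac z2\operatorname{artanh}z$ | $u^2$ | $2$ |
| $T$ | $\ln u$ | $2u^2-1$ | $4$ |
| $\frac18K_0$ | $(u-1/u)/2$ | $(3u^3-u)/2$ | $k=9u$ |
| $\frac1{16}\Psi$ | $(u^2-1)/2$ | $4u^4-3u^2$ | $v=48u^2-6$ |
| $\frac1{16}F$ | $(u^3-u)/2$ | $(15u^5-15u^3+2u)/2$ | $w=150u^3-45u$ |

At $u=1$, every row has $g=1$, and $g'$ equals the number $c$ of Section 1.1. The function $b$ is decreasing, while

$$\frac ba=2^{-7/2}(2u+1)\Big(\frac u{u+1}\Big)^{3/2}$$

is increasing and unbounded. Consequently

$$0<a\le6,\qquad \tfrac3{32}a\le b\le\tfrac9{16},\qquad \sqrt2<m'\le\tfrac74.\tag{12}$$

With $u=1+d$, we also have

$$k=9+9d,\qquad v=42+96d+48d^2,\qquad w=105+405d+450d^2+150d^3.\tag{13}$$

**1. For the chain (10).** By (12), the derivatives $g'$ of the first eight rows satisfy

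$$-2u^{-3}<0<2-m'<\tfrac13(4-m')<1<m'<2u<4u.$$

The derivatives of the last four rows start from $4,4,10,16$. Since $4<k<v<w$, they are strictly ordered for $u>1$. Thus all 55 differences have strictly increasing index, and Theorem 2.1(i) and (iii) apply.

**2. Reduction of (11).** Write $AB\prec A'B'$ when the right side of (2) minus its left side is admissible. By Theorem 2.1, this implies (11). Put

$$R_{AB}=\frac{g_A''-g_B''}{c_A-c_B},$$

where $g_A,g_B$ are the entries of the table. The index of the right side of (2) minus its left side has derivative $\int_1^u(R_{A'B'}-R_{AB})$. It suffices to show that this integral is nonnegative.

**3. For parts 2–5 of [11].** These are

$$M_1\Delta\prec M_2\Delta\prec h\Delta\prec M_3\Delta\prec hM_1.$$

The four successive differences of $R$ equal $a-4b$ multiplied by $\frac8{99},\frac1{33},\frac1{15},\frac4{15}$, respectively. Since $b/a$ increases, $a-4b$ is first positive and then negative. Moreover,

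$$\int_1^\infty(a-4b)\,du=2-4\big(\tfrac74-\sqrt2\big)=4\sqrt2-5>0.$$

So all its partial integrals are nonnegative.

**4. For the other 55 parts.** Here $R_{AB}\le R_{A'B'}$ holds pointwise. In the next table, a comparison involving braces applies to every member inside them.

| Parts of [11] | Comparisons | Values of $R$ |
|---|---|---|
| 1 | $I\Delta\prec M_1\Delta$ | $-\frac a2\le\frac{4(b-a)}9$ |
| 6, 7 | $M_3\Delta\prec J\Delta\prec T\Delta$ | $-\frac{4(a+b)}{15}\le\frac{2-a}4\le\frac{4-a}6$ |
| 8 | $hM_1\prec T\Delta$ | $-\frac{4b}3\le\frac{4-a}6$ |
| 9–11, 16 | $M_3h\prec M_3I\prec hI\prec M_2I\prec M_1I$ | $-\frac{4b}3\le-\frac{4b}7\le0\le\frac{4b}9\le4b$ |
| 12, 23 | $M_2I\prec K_0\Delta\prec K_0I$ | $\frac{4b}9\le\frac{k-a}6\le\frac k4$ |
| 13–15, 17, 18 | $M_2I\prec\{TJ,TM_1,JM_1\}\prec TM_2$ | $\frac{4b}9\le\{1,\frac{4(4-b)}{15},\frac{4(2-b)}7\}\le\frac{4(4-b/3)}{13}$ |
| 19, 21, 22 | $TM_2\prec Th\prec JM_2\prec Jh$ | $\frac{4(4-b/3)}{13}\le\frac43\le\frac{4(2-b/3)}5\le2$ |
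| 20 | $Th\prec TM_3$ | $\frac43\le\frac{4(4+b)}9$ |
| 24–26, 56–58 | $\{TM_3,M_1I,Jh\}\prec\{K_0I,JM_3\}$ | $\{\frac{4(4+b)}9,4b,2\}\le\{\frac k4,8+4b\}$ |
| 27–29 | $K_0I\prec K_0M_1\prec K_0M_2\prec K_0h$ | $\frac k4\le\frac{4(k-b)}{15}\le\frac{4(k-b/3)}{13}\le\frac k3$ |
| 30, 35 | $K_0h\prec K_0M_3\prec\Psi M_1$ | $\frac k3\le\frac{4(k+b)}9\le\frac{4(v-b)}{39}$ |
| 31–34 | $K_0h\prec\{K_0J,\Psi\Delta\}\prec\Psi I$ | $\frac k3\le\{\frac{k-2}2,\frac{v-a}{12}\}\le\frac v{10}$ |
| 36–38 | $\Psi I\prec\Psi M_1\prec\Psi M_2\prec\Psi h$ | $\frac v{10}\le\frac{4(v-b)}{39}\le\frac{4(v-b/3)}{37}\le\frac v9$ |
| 39–42 | $\Psi h\prec\{\Psi J,\Psi M_3\}\prec\Psi K_0$ | $\frac v9\le\{\frac{v-2}8,\frac{4(v+b)}{33}\}\le\frac{v-k}6$ |
| 43–46 | $\Psi K_0\prec\{\Psi T,F\Delta\}\prec FI$ | $\frac{v-k}6\le\{\frac{v-4}6,\frac{w-a}{18}\}\le\frac w{16}$ |
| 47–49 | $FI\prec FM_1\prec FM_2\prec Fh$ | $\frac w{16}\le\frac{4(w-b)}{63}\le\frac{4(w-b/3)}{61}\le\frac w{15}$ |
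| 50–53 | $Fh\prec\{FJ,FM_3\}\prec FK_0$ | $\frac w{15}\le\{\frac{w-2}{14},\frac{4(w+b)}{57}\}\le\frac{w-k}{12}$ |
| 54, 55 | $FK_0\prec FT\prec F\Psi$ | $\frac{w-k}{12}\le\frac{w-4}{12}\le\frac{w-v}6$ |
| 59 | $JM_3\prec F\Psi$ | $8+4b\le\frac{w-v}6$ |

Part 8 says that $a-8b\le4$. This holds because (12) gives $a-8b\le a/4\le\frac32$.

In every other comparison, subtract the left side from the right and substitute (13). The coefficients of $d,d^2,d^3$ are nonnegative. What remains is the same comparison with $(k,v,w)=(9,42,105)$. It is affine in $(a,b)$ and holds at the four corners of $[0,6]\times[0,\frac9{16}]$, hence throughout that rectangle. This proves (11).

**5. For the constants.** Suppose $\partial D_{AB}\le\beta\,\partial D_{A'B'}$ for Arıkan's matrix and all inputs. Lemma 2.3 gives $g_A-g_B\le\beta(g_{A'}-g_{B'})$. Divide by $u-1$ and let $u\downarrow1$ to obtain $c_A-c_B\le\beta(c_{A'}-c_{B'})$. ∎

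### 3.1 Remarks

1. Apply $G$ to $\ell$ copies of a pair, choose an output uniformly at random, and repeat. Along this process, each of the 55 differences is a submartingale. So is the gap in each of the 59 nested inequalities.

2. Because $\partial I=0$, the nested inequalities compare the increments of individual measures. For example, $I\Delta\prec hI\prec TJ$, together with the identity $D_{TJ}=D_{JI}$, gives
$$0\le-\tfrac18\partial\Delta\le\partial h\le\tfrac1{16}\partial J.$$

## 4. Inequalities for Channel Parameters

View $W=(P,Q)$ as a channel with a fair input bit $X$ and output $Y$. Its Bhattacharyya parameter is $1-h$, and its squared maximal correlation is $\Delta/2$. By (10), neither total increases under any invertible binary matrix.

Gallager's function and the varentropy are

$$E_0(\rho,W)=-\ln\sum\Big(\frac{p^{1/(1+\rho)}+q^{1/(1+\rho)}}2\Big)^{1+\rho},\qquad V(W)=\operatorname{Var}\big(-\ln\Pr(X\mid Y)\big).$$

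**Theorem 4.1.** *Let $W_j'$ be the outputs obtained from inputs $W_i$ by any invertible binary matrix. Then*

$$\sum_je^{-E_0(\rho,W_j')}\le\sum_ie^{-E_0(\rho,W_i)}\qquad(\rho>-1),\tag{14}$$

$$\sum_jE_0(\rho,W_j')\ge\sum_iE_0(\rho,W_i)\qquad(\rho\ge0),\tag{15}$$

$$\sum_jV(W_j')\le\sum_iV(W_i).\tag{16}$$

*Proof.* We use the following standard fact [8]. If $x$ weakly majorizes $y$, then $\sum\Theta(x_j)\ge\sum\Theta(y_j)$ for every increasing convex $\Theta$. If the totals of $x$ and $y$ agree, this holds for every convex $\Theta$.

**1. For (14).** Put $\alpha=1/(1+\rho)$ and $z=\tanh\lambda$. The symmetric measure $1-e^{-E_0}$ has

$$\varphi(z)=1-\Big(\frac{(1+z)^\alpha+(1-z)^\alpha}2\Big)^{1/\alpha},\qquad g=(1-\alpha)\cosh\lambda\,(\cosh\alpha\lambda)^{1/\alpha-2}.$$

The derivative $dg/d\lambda$ has the sign of

$$(1-\alpha)\big[(\tanh\lambda-\tanh\alpha\lambda)+2(1-\alpha)\tanh\alpha\lambda\big].$$

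Both terms in the bracket have the sign of $1-\alpha$. So the measure is admissible, and Theorem 2.1(i) applies.

**2. For (15).** When $\rho\ge0$ we have $g(0)=1-\alpha\ge0$. Use Theorem 2.1(ii) with $\Theta(x)=-\ln(1-x)$.

**3. For (16).** Put $\xi=(1+z)/2$ and $\eta=(1-z)/2$. Let $C$ be the symmetric measure with

$$\varphi=\ln^22-\xi\ln^2\xi-\eta\ln^2\eta.$$

Then $V=\ln^22-C-(\ln2-I)^2$. The index of $C$ is $-2(1+\eta\ln\xi+\xi\ln\eta)$, whose derivative in $z$ is

$$\ln\frac\xi\eta+\frac\xi\eta-\frac\eta\xi\ge0.$$

Hence $\partial C\ge0$. By Theorem 2.1(ii) applied to $I$, together with (3), the total of $(\ln2-I)^2$ does not decrease either. ∎

The proofs of Theorem 2.1(i) and (ii), written in terms of $\mathbb E\varphi(Z_i)$ and $\mathbb E\varphi(Z_j')$, do not use that the bits are fair. Thus (16) also holds for independent pairs $(X_i,Y_i)$ with biased bits and positive finite joint laws. Biased bits are allowed in [3] as well.

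## 5. Reverse Inequalities and Nonlinear Transforms

We do not claim that admissibility is necessary in general. It does give the exact answer for Taneja's family [12]

$$\mathcal W_s=\frac1{s(s-1)}\Big[\sum\frac{p^{1-s}+q^{1-s}}2\Big(\frac{p+q}2\Big)^s-1\Big],$$

extended by continuity to $s=0,1$. At $s=-1,0,\frac12,1,2$ this family gives $\frac14\Delta,\ I,\ 4M_3,\ T,\ \frac1{16}\Psi$.

**Theorem 5.1.** *The inequality $\partial\mathcal W_s\ge0$ holds for all invertible binary matrices and all inputs exactly when $s\ge0$. The reverse inequality holds for all of them exactly when $-3\le s\le0$.*

*Proof.* Put $z=\tanh\lambda$ and $\beta=|s+1|$. The index is $g=\cosh(\beta\lambda)(\cosh\lambda)^{s-1}$, so

$$\frac{d\ln g}{d\lambda}=\beta\tanh\beta\lambda-(1-s)\tanh\lambda.$$

This is nonnegative for $s\ge0$, where $\beta\ge1\ge1-s$. It is nonpositive for $-2\le s\le0$, where $\beta\le1\le1-s$. It is also nonpositive for $-3\le s\le-2$, where $\tanh\beta\lambda\le\beta\tanh\lambda$ and $\beta^2\le1-s$. Theorem 2.1, applied to $\pm\mathcal W_s$, gives sufficiency in both ranges.

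For $s\ge-3$ with $s\ne0$, the index is monotone and nonconstant, so Lemma 2.3 excludes the opposite inequality. For $s<-3$ we have $g=1+\frac12s(s+3)\lambda^2+O(\lambda^4)>1$ for small $\lambda>0$, while $g\to0$ as $\lambda\to\infty$. Lemma 2.3 then excludes both inequalities. ∎

Finally, replace $X=UG$ by $X=\kappa(U)$, where $\kappa$ is any bijection of $\{0,1\}^\ell$. The outputs are defined as before, and (3) still holds. One difference in the pyramid decides whether all of them have nonnegative increments.

**Theorem 5.2.** *For a bijection $\kappa$, the following are equivalent.*

*(a) $\partial C\ge0$ for every admissible $C$ and all inputs.*

*(b) $\partial D_{hI}\ge0$ for all inputs.*

*(c) For every subset $E$ and every $j$, the probability $\Pr(U_j=0\mid U^{j-1},X_E)$ takes only the values $0,\frac12,1$.*

Condition (c) says that $\kappa$ transforms erasure channels into erasure channels.

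*Proof.*

**1. (a) implies (b).** The difference $D_{hI}$ is admissible.

**2. (b) implies (c).** Let $C=I/\ln2-h$. Its function $\varphi$ satisfies $\varphi(0)=\varphi'(0)=\varphi(1)=0$. Its index $1/\ln2-u$ is first positive and then negative. Hence $\varphi>0$ on $(0,1)$.

By (b) and (3), $\partial C\le0$. Since $h$ and $I$ are continuous on the closed simplex, this remains true when the inputs in $E$ are noiseless and the others have $P_i=Q_i$. All input values of $C$ then vanish. Therefore $\mathbb E\varphi(Z_j')=0$ for every $j$. This forces $Z_j'\in\{-1,0,1\}$ almost surely, which is (c).

**3. (c) implies (a).** In the proof of Theorem 2.1(i), linearity was used only to verify (6) for a law $r$ whose conditional biases all lie in $[-t,t]$. We verify (6) from (c) instead.

Let $\Omega=\{\omega\in\{0,1\}^\ell:\kappa(\omega)_E=x_E\}$. Call step $j$ of $\omega\in\Omega$ *forced* if $\omega_j$ is determined by $\omega^{j-1}$ and membership in $\Omega$. The uniform law on $\Omega$ gives $\omega$ probability $2^{|E|-\ell}$. By (c), each step that is not forced contributes a factor $\frac12$ to this probability. So every $\omega\in\Omega$ has exactly $|E|$ forced steps.

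Let $\tilde r$ be the law on $\Omega$ that takes the required value at forced steps and follows $r$ at the others. Then

$$r(\omega)\le\Big(\frac{1+t}2\Big)^{|E|}\tilde r(\omega)\qquad(\omega\in\Omega).$$

Summing over $\Omega$ gives (6). ∎

For example, the bijection

$$X=\big(\operatorname{Maj}(U_1,U_2,U_3),\ U_1+U_2,\ U_1+U_3\big)$$

has $\Pr(U_1=0\mid X_1=0)=\frac34$. It therefore strictly decreases the total of $D_{hI}$ for some inputs, although it conserves $I$. So (10) does not follow from conservation of information alone.

## References

[1] M. Alsan and E. Telatar, Polarization improves $E_0$, *IEEE Trans. Inform. Theory* **60** (2014). See also arXiv:1207.6788.

[2] E. Arıkan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, *IEEE Trans. Inform. Theory* **55** (2009), 3051–3073.

[3] E. Arıkan, Varentropy decreases under the polar transform, *IEEE Trans. Inform. Theory* **62** (2016).

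[4] N. Goela and M. Raginsky, Channel polarization through the lens of Blackwell measures, arXiv:1809.05073.

[5] R. Impagliazzo and V. Kabanets, Constructive proofs of concentration bounds, *Proc. APPROX–RANDOM*, 2010.

[6] T. S. Jayram and E. Arıkan, A note on some inequalities used in channel polarization and polar coding, arXiv:1607.00355.

[7] S. B. Korada, E. Şaşoğlu and R. Urbanke, Polar codes: characterization of exponent, bounds, and constructions, *IEEE Trans. Inform. Theory* **56** (2010), 6253–6264.

[8] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[9] A. Panconesi and A. Srinivasan, Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds, *SIAM J. Comput.* **26** (1997), 350–368.

[10] M. Santha and U. V. Vazirani, Generating quasi-random sequences from semi-random sources, *J. Comput. System Sci.* **33** (1986), 75–87.

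[11] I. J. Taneja, Nested inequalities among divergence measures, arXiv:1111.6372.

[12] I. J. Taneja, Generalized symmetric divergence measures and inequalities, arXiv:math/0501301.
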